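# A Short Proof of the Cotype Barrier for Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies dimension-free radii against $\ell_2$ adversaries, but not against $\ell_\infty$ adversaries. Yang et al. (2020) explained this with a no-go theorem for all norms: the radius of a useful smoothing scheme is at most a constant over the cotype 2 constant of the norm. Their proof constructs a linear embedding into $\ell_{0.99}$ by means of deep results in nonlinear functional analysis. Is that machinery needed?

We show that it is not. Specifically, (1) we give a self-contained proof whose core is Bessel's inequality and a telescoping sum; (2) we obtain the explicit bound $\varepsilon\le 64\,(s/\ell)/C_2(T)$, which implies the original one; and (3) we show that a nonatomicity assumption, present in the original proof but absent from its statement, cannot be dropped.

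## 1. Introduction

A smoothed classifier labels an input by a vote of a base classifier over noisy copies of that input. A large enough majority certifies that no small perturbation changes the outcome (Lecuyer et al., 2019; Cohen et al., 2019). More noise gives larger certificates, but it also makes distant inputs harder to tell apart.

The main impossibility theorem of Yang et al. (2020) quantifies this tradeoff for every norm, even when the noise depends arbitrarily on the input. In this paper we prove it from first principles.

1. We bound the random sums in the definition of cotype directly, without constructing a linear embedding. See Table 1.
2. We get explicit constants, and a linear dependence on the ratio $s/\ell$ of confidence to accuracy in place of a fourth root.
3. We cover all nonatomic smoothing distributions, and all distributions whatsoever if base classifiers may be randomized. With atoms and only deterministic classifiers, we show that the statement is false.

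| Step | Yang et al. (2020) | This paper |
|---|---|---|
| Robustness to total variation | Neyman–Pearson sets; concavity of a growth function | One explicit classifier |
| Total variation to Hilbert space | $L_1$ embeds in squared $L_2$ | The same, written out |
| Hilbert space to cotype | Hölder extension; symmetrization; the Aharoni–Maurey–Mityagin and Nikishin theorems; Khintchine's inequality in $\ell_{0.99}$ | Bessel's inequality and a telescoping sum |

*Table 1. Ingredients of the two proofs, including those that enter through Andoni et al. (2018).*

## 2. Related Works

**No-go theorems for randomized smoothing.** Blum et al. (2020), Kumar et al. (2020) and Wu et al. (2021) prove limitations for $\ell_p$ norms under a fixed additive noise. For general norms and input-dependent noise, the only proof we know is that of Yang et al. (2020). We keep its first two reductions, to total variation and then to Hilbert space, and replace the rest.

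**Embeddings of normed spaces.** The hard part of the original proof is supplied by Theorems 4.12 and 5.1 of Andoni et al. (2018). The first turns a map that separates far pairs from near pairs into a uniform embedding, following Johnson and Randrianarivony (2006). The second makes that embedding linear, following Aharoni et al. (1985) and Nikishin (1972). A linear embedding says more than a cotype bound, and our argument does not produce one.

**Metric cotype.** Our method descends from Mendel and Naor (2008). They average a map locally, control the increments of the average by the Rademacher projection, and add these increments along coordinate lines. Giladi et al. (2011) isolate this pattern under the name *smoothing and approximation*, and Eskenazis et al. (2019) give a martingale counterpart. The closest recent work is the sharp metric cotype inequality for $L_1$ of Cheng et al. (2026). It combines cut representations, a smooth kernel, a cubic correction and Bessel's inequality.

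Those inequalities concern a torus $\mathbb Z_m^n$ with equal sides. To apply them here, one would still have to map the torus into the normed space and deal with vectors of unequal lengths. We use none of them, and three choices let us avoid both tasks. We average over the very Rademacher sum that is to be bounded. We give each vector its own number of steps. Finally, we work on a finite box inside the normed space, which needs no wraparound because our hypotheses hold at every base point.

## 3. Randomized Smoothing

Let $T=(\mathbb R^d,\|\cdot\|)$ be a normed space. All sets, functions and measures on $\mathbb R^d$ are Borel. A *smoothing scheme* $\mathcal Q=\{q_x\}_{x\in\mathbb R^d}$ assigns to each input $x$ a probability distribution $q_x$ on $\mathbb R^d$. We assume no regularity in $x$. The scheme is *nonatomic* if every $q_x$ gives mass zero to every point, as happens when each $q_x$ has a density.

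A binary base classifier is a set $U\subseteq\mathbb R^d$, and its smoothed confidence at $x$ is $q_x(U)$. A *randomized* base classifier is a function $f:\mathbb R^d\to[0,1]$, with confidence $\int f\,dq_x$. The total variation distance is
$$
d_{\mathrm{TV}}(q_x,q_y)=\sup_U\,\bigl(q_x(U)-q_y(U)\bigr)=\frac12\int|Q_x-Q_y|\,d\mu ,
$$
where $Q_x,Q_y$ are densities with respect to any common dominating measure $\mu$.

## 4. The No-Go Result

**Definition 4.1** (Yang et al., 2020). Let $\varepsilon,\ell>0$ and $s\ge0$. A scheme $\mathcal Q$ is *$(\varepsilon,s,\ell)$-useful* for $T$ if it has the following two properties.

1. **(Robustness)** Whenever $\|x-y\|<\varepsilon$ and $q_x(U)\ge\frac12+s$, we have $q_y(U)\ge\frac12$.
2. **(Accuracy)** Whenever $\|x-y\|\ge1$, some set $U$ has $|q_x(U)-q_y(U)|\ge\ell$.

By the first property, a margin of $s$ certifies radius $\varepsilon$ whatever the base classifier. By the second, distant inputs remain distinguishable after smoothing. How far the two are compatible depends on the following invariant of the norm.

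**Definition 4.2.** The *cotype 2 constant* $C_2(T)$ is the least $C$ such that every finite sequence $x_1,\dots,x_n\in T$ satisfies
$$
\Bigl(\sum_{i}\|x_i\|^2\Bigr)^{1/2}\le C\;\mathbb E\Bigl\|\sum_i\sigma_ix_i\Bigr\| ,
$$
where $\sigma_1,\dots,\sigma_n$ are independent uniform signs.

**Smoothing a second time.** The idea of the proof is to regard $x\mapsto q_x$ as a map into Hilbert space, and to smooth this map again with the noise $S=\sum_i\sigma_ix_i$. Suppose $\mathbb E\|S\|$ is small. By robustness, the extra noise barely changes the map. By accuracy, the smoothed map must then move noticeably over about $1/\|x_i\|$ steps in direction $x_i$, so its average step has length at least a multiple of $\|x_i\|$. But the steps in the $n$ directions at a given point are the coefficients of $\sigma_1,\dots,\sigma_n$ in a single random vector. Bessel's inequality bounds the sum of their squares, and hence bounds $\sum_i\|x_i\|^2$. Appendix A carries this out and gives:

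**Theorem 4.3.** *Let $T$ be a normed space over $\mathbb R^d$, and let $\mathcal Q$ be a nonatomic $(\varepsilon,s,\ell)$-useful scheme for $T$ with $s/\ell\le1/64$. Then*
$$
\varepsilon\;\le\;64\,\frac s\ell\;C_2(T)^{-1}\;\le\;3\sqrt[4]{s/\ell}\;\,C_2(T)^{-1}.
$$
*The same holds for schemes with atoms, provided robustness holds for randomized base classifiers too.*

The outer inequality is the theorem of Yang et al., with constants $c=1/64$ and $K=3$.

For the $\ell_p$ norm, a single vector gives $C_2\ge1$, and the standard basis gives $C_2\ge d^{1/2-1/p}$. Therefore:

**Corollary 4.4.** *If $T=(\mathbb R^d,\|\cdot\|_p)$ with $p\in[1,\infty]$ in Theorem 4.3, then*
$$
\varepsilon\le64\,(s/\ell)\,\min\bigl(1,\,d^{1/p-1/2}\bigr).
$$

**Discussion.** Yang et al. state their theorem for arbitrary distributions, prove it for distributions with densities, and remark that the general case is similar. Some condition on atoms is in fact necessary. Let $q_x$ put mass $\frac23$ at the origin and mass $\frac13$ at $x$. Any set with $q_x(U)\ge\frac12$ contains the origin, so $q_y(U)\ge\frac23$ for every $y$. If $x\neq y$, with say $x\ne0$, then $U=\{x\}$ gives $q_x(U)-q_y(U)=\frac13$. This scheme is thus $(\varepsilon,s,\frac13)$-useful for all $\varepsilon$ and $s$.

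For $p\ge2$ and $\ell\le\frac13$, Corollary 4.4 is sharp in $s$, $\ell$ and $d$ simultaneously, up to its constant. Take $q_x=\mathcal N(x,(3\ell)^{-2}I)$. With $g$ a standard Gaussian variable,
$$
d_{\mathrm{TV}}(q_x,q_y)=\mathbb P\bigl(|g|\le\tfrac32\ell\,\|x-y\|_2\bigr).
$$
The density of $g$ exceeds $\frac13$ on $[-\frac12,\frac12]$, and $\|\cdot\|_2\ge\|\cdot\|_p$, which gives accuracy $\ell$. The density is everywhere below $\frac25$, and $\|\cdot\|_2\le d^{1/2-1/p}\|\cdot\|_p$, which gives robustness with $\varepsilon=\frac56(s/\ell)\,d^{1/p-1/2}$.

The linear dependence on $s/\ell$ can also be extracted from the original theorem by subdividing segments, as at the end of Section A.1. Our main contribution is the proof.

## 5. Conclusion

The cotype barrier for randomized smoothing follows from the orthogonality of random signs and the triangle inequality. The argument needs no linear embedding, gives explicit constants, and applies to noise that varies arbitrarily with the input.

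## A. Proof of Theorem 4.3

We need two lemmas. The first converts robustness into an upper bound on total variation.

**Lemma A.1.** *Suppose $\mathcal Q$ satisfies the robustness condition, and either $\mathcal Q$ is nonatomic or the condition also holds for randomized classifiers. Then for all $x,y$,*
$$
d_{\mathrm{TV}}(q_x,q_y)\le2s\bigl(1+\|x-y\|/\varepsilon\bigr).\tag{1}
$$

The second shows that this bound, together with accuracy, forces Rademacher sums to be large.

**Lemma A.2.** *Suppose $\mathcal Q$ satisfies (1) and the accuracy condition. If $\sum_{i=1}^n\|x_i\|^2=1$ and $S=\sum_i\sigma_ix_i$, then*
$$
\ell\le32s\bigl(1+\mathbb E\|S\|/\varepsilon\bigr).
$$

The theorem follows at once. Since $32s\le\ell/2$, the lemmas give $\varepsilon\le64(s/\ell)\,\mathbb E\|S\|$. By homogeneity, the infimum of $\mathbb E\|S\|$ over sequences with $\sum_i\|x_i\|^2=1$ is $C_2(T)^{-1}$, which proves the first inequality. The second holds because $64(s/\ell)^{3/4}\le64^{1/4}<3$.

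### A.1. Proof of Lemma A.1

We first show that $d_{\mathrm{TV}}(q_x,q_y)\le2s$ when $\|x-y\|<\varepsilon$. Otherwise there are a set $U$ and a number $t>s$ with $q_x(U)-q_y(U)>2t$. Define
$$
f=\tfrac12+t+\tfrac12\bigl(\mathbf 1_U-q_x(U)\bigr).
$$
Since $2t<q_x(U)\le1$, the function $f$ takes values in $[0,1]$. Moreover,
$$
\int f\,dq_x=\tfrac12+t>\tfrac12+s,\qquad\int f\,dq_y<\tfrac12 .
$$
This contradicts robustness for randomized classifiers.

In the nonatomic case, we round $f$ to a set. Given $\theta>0$, nonatomicity lets us split $U$ and its complement into finitely many cells of $(q_x+q_y)$-mass at most $\theta$. Form a set $V$ by including each cell independently, with probability equal to the value of $f$ on it. Then $q_x(V)$ and $q_y(V)$ have the two integrals above as their means, and have variances at most $\theta$. For small $\theta$, Chebyshev's inequality gives an outcome with $q_x(V)>\frac12+s$ and $q_y(V)<\frac12$, again a contradiction.

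For general $x,y$, cut the segment between them into $\lfloor\|x-y\|/\varepsilon\rfloor+1$ equal pieces. Each is shorter than $\varepsilon$, so the triangle inequality gives (1). $\square$

### A.2. Proof of Lemma A.2

Discard any $x_i$ that is zero. All inputs below lie in the countable set $\Lambda$ of integer combinations of the $x_i$. Let $\mu$ be a mixture of the distributions $q_z$, $z\in\Lambda$, with positive weights, and let $Q_z=dq_z/d\mu$.

Let $F(z)$ be the indicator of the region $\{(\omega,u):0<u<Q_z(\omega)\}$ under the graph of $Q_z$. We view it in the real Hilbert space $H=L_2(\mu\otimes\frac12du)$, so that
$$
\|F(y)-F(z)\|_H^2=\frac12\int|Q_y-Q_z|\,d\mu=d_{\mathrm{TV}}(q_y,q_z).\tag{2}
$$
Put $\delta=\sqrt{2s(1+\mathbb E\|S\|/\varepsilon)}$. We must show that $\sqrt\ell\le4\delta$.

**Averaging moves $F$ little.** Let $S_i=S-\sigma_ix_i$ and $G_i(z)=\mathbb E\,F(z+S_i)$. As $S_i$ is the average of $S$ over the sign $\sigma_i$, we have $\mathbb E\|S_i\|\le\mathbb E\|S\|$. So (1) and (2) give, for every $z$,
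$$
\|G_i(z)-F(z)\|_H^2\le\mathbb E\|F(z+S_i)-F(z)\|_H^2\le\delta^2.\tag{3}
$$

**The steps are small in total.** Define
$$
D_i(z)=\tfrac12\bigl(G_i(z+x_i)-G_i(z-x_i)\bigr).
$$
Fix $z$ and let $Y=F(z+S)-F(z)$. Conditioning on $\sigma_i$ shows that $D_i(z)=\mathbb E[\sigma_iY]$. Expanding $\mathbb E\|Y-\sum_i\sigma_iD_i(z)\|_H^2\ge0$ gives Bessel's inequality, and with (1) and (2) we get
$$
\sum_i\|D_i(z)\|_H^2\le\mathbb E\|Y\|_H^2\le\delta^2.\tag{4}
$$

**The steps in each direction are large on average.** Let $\eta=\frac12\sqrt\ell-\delta$. We may assume $\eta>0$, since otherwise we are done. Let $k_i=\lfloor1/\|x_i\|\rfloor$. Because $\|x_i\|\le1$, we have $\frac12\le k_i\|x_i\|\le1$. For every $z$, telescoping gives
$$
\sum_{j=1}^{k_i}D_i(z+2jx_i)=\tfrac12\Bigl(G_i\bigl(z+(2k_i+1)x_i\bigr)-G_i(z+x_i)\Bigr).
$$
The two inputs on the right are at distance $2k_i\|x_i\|\ge1$. By accuracy and (2), their images under $F$ are at least $\sqrt\ell$ apart. By (3), the right side therefore has norm at least $\frac12(\sqrt\ell-2\delta)=\eta$. Hence
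$$
\frac1{k_i}\sum_{j=1}^{k_i}\|D_i(z+2jx_i)\|_H\ge\frac\eta{k_i}\ge\eta\,\|x_i\|.\tag{5}
$$

**Comparing the two bounds.** Let $Z=\sum_i2J_ix_i$, where the $J_i$ are independent and $J_i$ is uniform on $\{1,\dots,k_i\}$. Conditioning on all of these variables except $J_i$ and applying (5), we find $\mathbb E\|D_i(Z)\|_H\ge\eta\|x_i\|$ for each $i$. Now square, sum over $i$, and apply (4) at the point $Z$:
$$
\eta^2=\sum_i\eta^2\|x_i\|^2\le\mathbb E\sum_i\|D_i(Z)\|_H^2\le\delta^2 .
$$
Thus $\eta\le\delta$, which is $\sqrt\ell\le4\delta$. $\square$
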